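\documentclass[reqno, 12pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ket}[1]{|#1\rangle}

\title[Dimension-free Grover Adaptive Search]{Dimension-free Grover Adaptive Search for Binary Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Given a Quadratic Unconstrained Binary Optimization (QUBO) problem with $n$ variables and $m$ terms, Grover Adaptive Search finds one of the best $\epsilon 2^n$ configurations with about $1/\sqrt{\epsilon}$ oracle calls, each of which processes the whole instance. We show that the quantum cost of this task does not have to depend on the size of the instance at all. After a classical preprocessing, which consists of $O(n+m)$ arithmetic operations and the rounding of a small instance, it suffices to apply $O\big(\epsilon^{-1/2}\, 2^{-(\log_2 (1/\epsilon))^c}\big)$ elementary gates in total, on $\mathrm{polylog}(1/\epsilon)$ qubits, for any fixed $c<1/5$.

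Thus the total number of gates is asymptotically smaller than the number of queries in Grover's algorithm. The result holds in the worst case, for arbitrary weights, without quantum random access memory, and, with a smaller $c>0$, for polynomials of every fixed degree. In contrast, we prove that a circuit that sees the instance only through a marker oracle needs $\Omega\big(\tfrac{n}{\log_2(1/\epsilon)\sqrt{\epsilon}}\big)$ gates, even when the oracle is free.
\end{abstract}

\maketitle

\section{Introduction}

Grover's algorithm \cite{grover} finds a marked item with $O(1/\sqrt{\epsilon})$ queries when a fraction $\epsilon$ of the items is marked. The randomized schedule of Boyer et al.\ \cite{bbht} and the Fixed-point Grover Search (FPGS) of Yoder et al.\ \cite{ylc} do the same without knowing this fraction exactly, and the number of queries cannot be reduced \cite{bbbv}. A quantum computer, however, executes gates rather than queries, and both the oracle and the diffuser grow with the problem. Grover \cite{grover2}, Arunachalam and de Wolf \cite{adw}, and Bria\'nski et al.\ \cite{brianski} made the diffuser cheaper, down to $O(1)$ gates per query when there is a single marked item. For a larger marked set $\cM$, the bound of \cite{brianski} is $O(\log_2 |\cM|)$ gates per query, not counting the oracle. The same paper also reduces the cost of structured oracles, and solves Unique $k$-SAT with $n$ variables and $m$ clauses using $O(2^{n/2} m \log_2 (m)/n)$ gates.

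A QUBO problem asks for the maximum of a quadratic polynomial $f$ on $\bits^n$. Maximum cuts and Ising ground states are of this form, and weighted Max $k$-SAT is the analogous problem in degree $k$. Grover Adaptive Search \cite{dh,gilliam} treats such problems by repeatedly searching for a configuration above the best value seen so far. Some quantum methods are faster than Grover search on restricted instances, notably the short-path algorithms \cite{hastings,dalzell} and their relatives \cite{tilted}; see also their classical counterparts in \cite{lgt}. Their savings depend on parameters such as the regularity of the instance and the ratio of the optimum to the total weight, and they disappear in the worst case. Among classical algorithms, that of Williams \cite{williams} beats exhaustive search for QUBOs with small weights, and that of Bajpai et al.\ \cite{bajpai} saves a factor of $2^{n^{\Omega(1)}}$ for all weights and every fixed degree. Both use superpolynomial memory. Running the second one inside a quantum search would require quantum random access to its tables.

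The starting point of this paper is the work of Nagy et al.\ \cite{nagy}. For a QUBO with $m$ terms and $d$-bit values, they built a marker oracle with $O(md)$ rotations, whose depth can be made logarithmic by using $O(n+md)$ qubits. They measured the progress of the search by rank, and argued heuristically that one of the best $\epsilon 2^n$ configurations is reached in depth $O(\log_2(n)/\sqrt{\epsilon})$. Rank is a natural measure, because it is meaningful for every time budget, including those far below $2^{n/2}$. In their method, as in \cite{gilliam}, the gate count is the \emph{product} of the size of the instance and $1/\sqrt{\epsilon}$, and at least $n$ qubits are needed. We ask how much of this cost is inherent.

Our answer is that the size of the instance enters only additively, and only classically. Let $L=\lceil \log_2 (1/\epsilon)\rceil$. We prove in Theorem~\ref{thm:main} that, after a nearly linear classical preprocessing, one of the best $\epsilon 2^n$ configurations can be found with
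\begin{equation}\label{eq:headline}
    O\Big( \tfrac{1}{\sqrt{\epsilon}}\, 2^{-L^c} \Big) \ \text{ gates in total, on } \poly(L) \text{ qubits.}
\end{equation}
Neither bound depends on $n$, $m$, or the coefficients. For QUBO any $c<1/5$ works, and for each fixed degree some $c>0$ works. For example, take a dense QUBO with small weights and $\epsilon=n^{-4}$. The method of \cite{nagy} uses at least of order $n^4$ gates on at least $n$ qubits, while ours uses $O(n^2)$ classical operations and $o(n^2)$ gates on $\mathrm{polylog}(n)$ qubits. At the other extreme, $\epsilon=2^{-n}$, we get a superpolynomial improvement over Grover search for exact optimization in every fixed degree and with arbitrary weights. To our knowledge, \eqref{eq:headline} is the first bound for this task whose quantum cost per Grover iteration is independent of the instance.

The proof has two parts. In the first, we randomly merge the variables into $O(L^2)$ groups, and show that the resulting small instance still contains a configuration of the desired rank, inside a search space that is a union of large subcubes. Merging variables at random is a device from the study of noise sensitivity \cite{peres}. Our search space is a degree-preserving variant of the hashing of Valiant and Vazirani \cite{vv}, and hypercontractivity was used earlier by Klartag and Regev \cite{kr} to show that random subspaces sample small sets well. In the second part, we search each subcube faster than Grover's algorithm does. We cut it into cells, on most of which the relevant polynomial is constant modulo a random prime, so that most cells can be discarded at once. This follows the degree-lowering partitions of Cohen and Tal \cite{ct} over finite fields (see also \cite{tb}), which we adapt to the Boolean cube and to large moduli. The quantum search over the cells builds on nested and variable-cost amplitude amplification \cite{cgw,ambainis,kll}.

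\subsection*{Organization of the paper:} Section~\ref{sec:contraction} fixes the setting and constructs the random contraction. Section~\ref{sec:pruned} gives the pruned search for small instances. In Section~\ref{sec:adaptive} we combine the two and prove the main theorem, together with a version that needs no advance choice of $\epsilon$. Section~\ref{sec:comparison} proves the lower bound for methods based on marker oracles.

\section{Random Contractions and QUBO problems}\label{sec:contraction}

Fix an integer $D\geqslant 1$; QUBO is the case $D=2$. Implied constants and the degrees of polynomial bounds may depend on $D$. A \emph{polynomial} on $\bits^n$ always means
\[
    f(x)=\sum_{T\subseteq [n],\ |T|\leqslant D} c_T\, x_T, \qquad x_T=\prod_{i\in T}x_i, \qquad c_T\in\Z .
\]
An instance is given as the list of its $m$ nonzero terms, with coefficients of at most $d$ bits. For $\epsilon\in[2^{-n},1/2]$ we put
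\[
    \cF_{f,\epsilon}=\big\{x : \ |\{x' : f(x')>f(x)\}|<\epsilon 2^n\big\}.
\]
Our task is to find an element of $\cF_{f,\epsilon}$. Note that $\cF_{f,2^{-n}}$ is the set of maxima.

A $k$-dimensional \emph{cell} in $\bits^N$ is an injective map $\varphi:\bits^k\to\bits^N$, $v \mapsto \varphi(v)$, each coordinate of which is $0$, $1$, $v_j$, or $1-v_j$ for some $j$. Compositions of cells are cells. If $g$ is a polynomial, then so is $g\circ\varphi$ (after using $v_j^2=v_j$), and its coefficients can be computed in polynomial time.

Circuits consist of one- and two-qubit gates. A circuit may have a \emph{read-only input}, that is, a register with respect to whose computational basis it is block diagonal. Its other qubits start in $\ket{0}$ and need not be restored. On a superposition of inputs, the success probability is the corresponding average of the success probabilities. In particular, random choices can be made inside a circuit with Hadamard gates. We use FPGS in the following form.

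\begin{theorem}[Yoder, Low, and Chuang \cite{ylc}]\label{thm:fpgs}
Let $U$ be a circuit with a read-only input, and let success of its output be decided by a reversible test. Suppose that $U$ and the test together have at most $G$ gates and at most $G$ qubits. For each $\mu\in(0,1]$ there is a circuit with $O(G/\sqrt{\mu})$ gates, and at most a constant times as many qubits as $U$ and the test, that succeeds with probability at least $1/2$ on every input on which $U$ succeeds with probability at least $\mu$.
\end{theorem}

We call this \emph{amplifying $U$ from $\mu$}.

\subsection{The contraction}

We want a small instance that retains a configuration of high rank. Fixing all but a few variables at random does not work. For $f=\sum_i x_i$ and large $n$, the few free variables hardly change the rank. A random affine subspace of $\F_2^n$ does retain a good configuration, but $f$ is no easier to evaluate on it. We use affine subspaces on which the $n$ coordinates take only a few different forms.

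Let $1\leqslant K\leqslant L\leqslant n$ be integers, and set
\begin{equation}\label{eq:parameters}
    B=2K\Big\lceil \tfrac{L^2}{2K}\Big\rceil, \qquad \ell=L+\Big\lceil 2K\,2^{-L/(2K)}\Big\rceil .
\end{equation}
Thus $L^2\leqslant B\leqslant 3L^2$. Choose independently
\begin{itemize}
    \item a uniformly random $\sigma\in\F_2^n$,
    \item a uniformly random map $h:[n]\to[B]$,
    \item a matrix $R\in\F_2^{B\times \ell}$, whose first $K$ columns are the indicator vectors of fixed, disjoint sets of size $B/(2K)$, and whose other entries are uniformly random.
\end{itemize}
For $y\in\F_2^B$, define the configuration $x[y]$ by
\[
    x[y]_i=\sigma_i\oplus y_{h(i)} .
\]
The \emph{contracted instance} is the polynomial $F(y)=f(x[y])$ in $B$ variables. Each term of $f$ contributes to at most $2^D$ coefficients of $F$, so $F$ is computed in one pass over the terms.

We search among the points $y=Rz$, where $z=(v,u)\in\F_2^K\times\F_2^{\ell-K}$. Since the first $K$ columns of $R$ have disjoint supports, the map $v\mapsto R(v,u)$ is a cell for each fixed $u$.

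The analysis uses the Small-Set Expansion Theorem.

\begin{lemma}[{\cite[Section 9.5]{odonnell}}]\label{lem:sse}
Let $A\subseteq\F_2^n$ have density $\lambda$. Let $\sigma$ be uniform, let $\zeta$ be an independent vector of independent Bernoulli$(\eta)$ bits, and put $\rho=1-2\eta$. Then
\[
    \Prob(\sigma\in A \text{ and } \sigma\oplus\zeta\in A)\leqslant \lambda^{2/(1+|\rho|)} .
\]
\end{lemma}

The cited statement is for $\rho\geqslant 0$. The probability equals $\sum_S \rho^{|S|}\,\widehat{1_A}(S)^2$, so the case $\rho<0$ follows from it.

\begin{theorem}\label{thm:contraction}
Let $A\subseteq\F_2^n$ be any set with $|A|=2^{n-L}$. With probability at least $1/7$, there is a $z\in\F_2^\ell$ such that $x[Rz]\in A$.
\end{theorem}

\begin{proof}
Let $X$ be the number of $z$ with $x[Rz]\in A$. Each $x[Rz]$ is uniform and independent of $(h,R)$, so $\E X=\nu$, where $\nu=2^{\ell-L}$.

For $z \in \F_2^\ell$, let $\zeta_z \in \F_2^n$ have coordinates $(Rz)_{h(i)}$. Then $x[Rz']\oplus x[Rz'']=\zeta_{z'\oplus z''}$, and hence
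\[
    \E X^2=2^\ell\sum_{z}\Prob(\sigma\in A \text{ and } \sigma\oplus\zeta_z\in A).
\]
Given $R$, the bits of $\zeta_z$ are independent Bernoulli$(\eta_z)$, where $\eta_z=|Rz|/B$ and $|\cdot|$ is the Hamming weight. Put $\rho_z=1-2\eta_z$. Lemma~\ref{lem:sse} gives
\begin{equation}\label{eq:second}
    \E X^2\leqslant \nu\sum_z \E_R\Big[\, 2^{-L\frac{1-|\rho_z|}{1+|\rho_z|}}\Big].
\end{equation}

Suppose first that $z=(v,0)$. Then $\eta_z=|v|/(2K)\leqslant 1/2$, so $\frac{1-|\rho_z|}{1+|\rho_z|}=\frac{\eta_z}{1-\eta_z}\geqslant\eta_z$. These $z$ contribute to the sum in \eqref{eq:second} at most
\[
    \sum_{v\in\F_2^K}2^{-L|v|/(2K)}=\big(1+2^{-L/(2K)}\big)^K\leqslant \exp\big(K2^{-L/(2K)}\big)\leqslant\nu,
\]
by the choice of $\ell$.

Suppose next that $z=(v,u)$ with $u\neq0$. Then $Rz$ is uniform in $\F_2^B$, so $\rho_z$ is the average of $B$ independent signs. Therefore $\E\exp(t|\rho_z|)\leqslant 2\exp(t^2/(2B))$ for all $t\geqslant 0$. Using $\frac{1-|\rho|}{1+|\rho|}\geqslant 1-2|\rho|$, $t=2L\ln 2$, and $B\geqslant L^2$, the term of $z$ is at most
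\[
    2^{-L}\cdot 2\exp\big(2(\ln 2)^2\big)<6\cdot 2^{-L}.
\]
These $z$ contribute at most $6\nu$ in total.

Thus $\E X^2\leqslant 7\nu^2$, and by Cauchy--Schwarz $\Prob(X>0)\geqslant(\E X)^2/\E X^2\geqslant 1/7$.
\end{proof}

\subsection{Using lattice reduction to shorten the coefficients:}

The coefficients of $F$ still depend on $m$ and $d$. We remove this dependence with a tool that is standard in kernelization \cite{ekmr}.

\begin{theorem}[Frank and Tardos \cite{ft}]\label{thm:ft}
Given $w\in\Q^r$ and a positive integer $N$, one can compute in polynomial time a vector $\bar w\in\Z^r$ with $\|\bar w\|_\infty\leqslant 2^{4r^3}N^{r(r+2)}$, such that $w\cdot\delta$ and $\bar w\cdot\delta$ have the same sign for all $\delta\in\Z^r$ with $\|\delta\|_1\leqslant N-1$.
\end{theorem}

\begin{lemma}\label{lem:round}
From $F$ one can compute in time $\poly(L,d,\log_2 m)$ a polynomial $\bar F$ on $\bits^B$ with $\poly(L)$-bit coefficients, such that $\bar F(y)\geqslant\bar F(y')$ if and only if $F(y)\geqslant F(y')$.
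\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:ft} to the vector of the $r=\sum_{i\leqslant D}\binom{B}{i}$ coefficients of $F$, with $N=r+1$. The difference $F(y)-F(y')$ is the inner product of this vector with $(y_T-y'_T)_T\in\{0,\pm1\}^r$.
\end{proof}

\section{Pruned Grover search for polynomial thresholds}\label{sec:pruned}

A \emph{solver} for $K$ variables and $W$-bit coefficients is a circuit whose read-only input is such a polynomial $g$, and which outputs a point $v$ with $g(v)\geqslant 0$ with probability at least $1/2$ whenever there is one. FPGS gives a solver with $2^{K/2}\poly(K,W)$ gates. In this section we construct a superpolynomially smaller one. We assume throughout that $W\leqslant K^C$ for a fixed $C$. The notation $O^*$ hides factors polynomial in $K$, and all circuits in this section have $O^*(1)$ qubits.

First we replace the inequality by an equation, using the scaling argument of \cite{vww,nlz}. Let $r$ be the number of monomials of degree at most $D$ in $K$ variables. For $g=\sum_T c_Tv_T$ with $|c_T|<2^W$, and $0\leqslant i\leqslant W$, put
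\[
    g_i(v)=\sum_T\lfloor c_T/2^i\rfloor\, v_T .
\]

\begin{lemma}\label{lem:scaling}
We have $g(v)\geqslant0$ if and only if $g_i(v)=j$ for some $0\leqslant i\leqslant W$ and $0\leqslant j\leqslant r$.
\end{lemma}

\begin{proof}
Since $g\geqslant 2^ig_i$ on the cube, the condition is sufficient. Conversely, suppose that $g_0(v)=g(v)\geqslant0$, and take the largest $i$ with $g_i(v)\geqslant0$. If $i=W$, then $g_i(v)=0$, because $g_W$ has no positive coefficient. Otherwise $g_i(v)\leqslant 2g_{i+1}(v)+r<r$.
\end{proof}

It is therefore enough to find a zero of a polynomial $p=g_i-j$. If $p$ is a nonzero constant modulo some $q$ on a cell, then that cell has no zero, and this can be read off the coefficients without searching the cell. We now produce many such cells.

\subsection{Lowering the degree}

Let $p=\sum_Tc_Tx_T$ be a polynomial in $N\leqslant K$ variables and let $q$ be a positive integer, both of description length $O^*(1)$. The \emph{degree of $p$ modulo $q$} is its degree after the coefficients are reduced modulo $q$. Let $1\leqslant e\leqslant D$, and let $k,s$ be positive integers with $ks\leqslant N$. Split the first $ks$ variables into blocks $I_1,\ldots,I_k$ of size $s$, and denote the other variables by $u$. For $J=\{j_1<\dots<j_e\}\subseteq[k]$ and vectors $\delta_j\in\Z^{I_j}$, define
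\[
    G_J(\delta_{j_1},\ldots,\delta_{j_e})=\sum_{i_1\in I_{j_1}}\cdots\sum_{i_e\in I_{j_e}}c_{\{i_1,\ldots,i_e\}}\,\delta_{j_1}(i_1)\cdots\delta_{j_e}(i_e).
\]
This is linear in each argument.

Let $w=(w_1,\ldots,w_k)$ with $0\leqslant w_j<2^{s-1}$. We define distinct points $\xi_j,\xi'_j\in\bits^{I_j}$ and their differences $\delta_j=\xi'_j-\xi_j$, one block at a time. Suppose that $\delta_1,\ldots,\delta_{j-1}$ are known. Give each $\xi\in\bits^{I_j}$ the \emph{label}
\[
    \Big(G_{J\cup\{j\}}\big((\delta_i)_{i\in J},\xi\big)\bmod q\Big)_{J\subseteq[j-1],\ |J|=e-1}.
\]
Sort $\bits^{I_j}$ by label, breaking ties lexicographically. Let $\xi_j$ and $\xi_j'$ be the points in positions $2w_j$ and $2w_j+1$, counting from zero. Finally, define the cell
\[
    \varphi_w(v,u)=(\xi_1+v_1\delta_1,\ \ldots,\ \xi_k+v_k\delta_k,\ u), \qquad (v,u)\in\bits^k\times\bits^{N-ks}.
\]
Call $w$ \emph{exceptional} if $\xi_j$ and $\xi_j'$ have different labels for some $j$.

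\begin{lemma}\label{lem:degree}
The cells $\varphi_w$ have the following properties.
\begin{enumerate}
    \item Their images partition $\bits^N$.
    \item At most a fraction $k\,q^{k^{e-1}}2^{1-s}$ of all $w$ is exceptional.
    \item If $p$ has degree at most $e$ modulo $q$ and $w$ is not exceptional, then for every $u$ the polynomial $v\mapsto p(\varphi_w(v,u))$ has degree at most $e-1$ modulo $q$.
    \item A reversible circuit with $O^*(4^s)$ gates and $O^*(1)$ qubits computes $\varphi_w$ from $(p,q,w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The first block of a point $x$ determines $(w_1,v_1)$. This determines $\delta_1$ and hence the order on the second block, so the second block of $x$ determines $(w_2,v_2)$, and so on. Thus $(w,v,u)\mapsto\varphi_w(v,u)$ is a bijection.

(2) Fix $w_1,\ldots,w_{j-1}$. There are at most $q^{k^{e-1}}$ labels, so the label changes fewer than $q^{k^{e-1}}$ times along the sorted list. Hence fewer than $q^{k^{e-1}}$ of the $2^{s-1}$ values of $w_j$ give two different labels. Now take a union bound over $j$.

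(3) Work modulo $q$. Substitution does not raise the degree, so it suffices to consider the coefficient of $v_J$ with $|J|=e$. A monomial of $p$ contributes to it only if it meets each of the $e$ blocks indexed by $J$. Having degree at most $e$, it then consists of exactly one variable from each of them. The coefficient is therefore $G_J((\delta_j)_{j\in J})$, for every $u$. By linearity in the last argument, this is the difference of corresponding entries in the labels of $\xi'_j$ and $\xi_j$, where $j=\max J$. So it vanishes.

(4) Two points of a block can be compared with $O^*(1)$ gates. For each $\xi$ in turn, compute its position in a counter by comparing it with all $2^s$ points. If the position is $2w_j$ or $2w_j+1$, add $\xi$ to the corresponding output register. Then uncompute the counter. Doing this for $j=1,\ldots,k$ gives all $\xi_j$ and $\xi_j'$.
\end{proof}

\subsection{Searching a tree with few live leaves}

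Applying Lemma~\ref{lem:degree} for $e=D,\ldots,1$ will give a tree of cells in which most leaves can be discarded. Two difficulties remain. First, computing a leaf from the root costs much more than searching it, so the work at each node has to be shared by its descendants. Second, the surviving leaves may be concentrated in a few subtrees. The next lemma handles both.

Let $H$ be a constant, and let $b\geqslant 1$ and $K=n_0>n_1>\dots>n_H$ be integers such that
\begin{equation}\label{eq:tree}
    t_j:=n_{j-1}-n_j\geqslant b \quad (1\leqslant j\leqslant H), \qquad n_H\geqslant 2Hb .
\end{equation}
Consider a tree of depth $H$, possibly depending on a read-only input, with the following properties.
\begin{itemize}
    \item The nodes at level $j$ are $n_j$-dimensional cells in $\bits^K$, and the root is the identity.
    \item Each node at level $j-1$ has $2^{t_j}$ children, whose images partition its image. A child is computed reversibly from its parent and its index with $O^*(2^{n_j/4})$ gates.
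    \item Each leaf is \emph{live} or \emph{dead}, and some points of $\bits^K$ are \emph{solutions}. Both properties can be tested with $O^*(1)$ gates.
\end{itemize}

\begin{lemma}\label{lem:tree}
There is a circuit with $O^*(2^{(K-b)/2})$ gates that finds a solution with probability at least $1/2$, provided that at most a fraction $2^{-Hb}$ of the leaves is live and some live leaf contains a solution.
\end{lemma}

\begin{proof}
Let $\psi_0,\ldots,\psi_H$ be the path from the root to a live leaf that contains a solution. Let $\lambda_j>0$ be the fraction of the leaves below $\psi_j$ that are live, and put $\beta_j=2^{-(H-j)b}$. We have $\lambda_0\leqslant\beta_0$ and $\lambda_H=1=\beta_H$. Taking the least $j\geqslant1$ with $\lambda_j\geqslant\beta_j$, we get
\[
    \lambda_{j-1}\leqslant\beta_{j-1}, \qquad \lambda_j\geqslant\beta_j=2^b\beta_{j-1}.
\]
We may assume that $j$ is known, because we can try all $H$ values and test the outputs. For $i=j-1,\ldots,0$ we construct a circuit $U_i$ with $O^*(2^{(n_i-b)/2})$ gates. It takes a node at level $i$ as read-only input, and on input $\psi_i$ it finds a solution with probability at least $1/2$. Then $U_0$ proves the lemma.

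\emph{The circuit $U_{j-1}$.} Let $\tau$ be the largest odd integer with $\tau\leqslant\beta_{j-1}^{-1/2}$, so that $\tau\geqslant\beta_{j-1}^{-1/2}/3$. Prepare the uniform superposition over the addresses of the leaves below the input node. Apply $(\tau-1)/2$ ordinary Grover iterations that mark the live leaves. One iteration computes and uncomputes nodes at levels $j,\ldots,H$, and so costs $O^*(2^{n_j/4})$ gates. By \eqref{eq:tree}, $\tau\leqslant2^{Hb/2}\leqslant2^{n_j/4}$, so all iterations together cost $O^*(2^{n_j/2})$ gates.

Let the input be $\psi_{j-1}$, and write $\lambda_{j-1}=\sin^2\theta$ with $0<\theta\leqslant\pi/2$. Then $\tau\theta\leqslant\frac{\pi}{2}\tau\sin\theta\leqslant\frac{\pi}{2}$. The iterations multiply the probability of each live address by
\[
    \frac{\sin^2(\tau\theta)}{\sin^2\theta}\geqslant\frac{4\tau^2}{\pi^2}\geqslant\frac{1}{23\,\beta_{j-1}} .
\]
Initially the live addresses below $\psi_j$ have total probability $2^{-t_j}\lambda_j$. After the iterations, the address therefore passes through $\psi_j$ with probability at least $2^{b-t_j}/23$.

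Now compute the node at level $j$ through which the address passes, and search all of its $2^{n_j}$ points for a solution by FPGS. This costs another $O^*(2^{n_j/2})$ gates, and the whole procedure succeeds with probability at least $2^{b-t_j}/46$. Amplifying from this value gives $U_{j-1}$, with
\[
    O^*\big(2^{(t_j-b)/2}\,2^{n_j/2}\big)=O^*\big(2^{(n_{j-1}-b)/2}\big)
\]
gates.

\emph{From $U_i$ to $U_{i-1}$.} Choose a child of the input node uniformly, compute it, and run $U_i$ on it. Since $n_i\geqslant2b$, we have $2^{n_i/4}\leqslant2^{(n_i-b)/2}$, so this costs $O^*(2^{(n_i-b)/2})$ gates. On input $\psi_{i-1}$ it succeeds with probability at least $2^{-t_i-1}$. Amplifying from this value gives $U_{i-1}$, of the required size.

There are at most $H$ nested amplifications, so the hidden factors and the number of qubits stay polynomial.
\end{proof}

\subsection{Gate complexity}

Define
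\[
    \kappa_0=1, \qquad \kappa_e=1+e\,\kappa_{e-1}.
\]
Thus $\kappa_1=2$, $\kappa_2=5$, and $\kappa_3=16$.

\begin{theorem}\label{thm:solver}
There is a constant $\gamma=\gamma(D)>0$ such that, for each fixed $C$, there is a solver for $K$ variables and $K^C$-bit coefficients with $O\big(2^{K/2-\gamma K^{1/\kappa_D}}\big)$ gates and $\poly(K)$ qubits.
\end{theorem}

\begin{proof}
We may assume that $K$ is large.

\emph{Parameters.} Let $H=2D$. For a positive integer $b$, put $a=(H+1)b$ and
\[
    N_0=2Hb, \qquad s_e=3aN_{e-1}^{\,e-1}, \qquad N_e=(N_{e-1}+8)s_e \qquad (1\leqslant e\leqslant D).
\]
Then $N_e$ is a polynomial in $b$ of degree $\kappa_e$. Take the largest $b$ with $N_D\leqslant K$, and then increase $N_D$ to $K$. We have $b=\Theta(K^{1/\kappa_D})$, so $2^b$ eventually exceeds every polynomial in $K$.

\emph{The tree.} Let $p$ be one of the polynomials $g_i-j$ of Lemma~\ref{lem:scaling}, and let $1\leqslant q\leqslant2^a$. For $e=D,\ldots,1$, we attach two levels below each node $\psi$ of dimension $N_e$. Apply the construction of Lemma~\ref{lem:degree} to $p\circ\psi$, with $k=N_{e-1}$ and $s=s_e$. The children of $\psi$ are the cells $\psi\circ\varphi_w$. Their children are obtained by fixing $u$, and have dimension $N_{e-1}$.

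The indices $w$ and $u$ have $k(s-1)\geqslant b$ and $N_e-ks\geqslant8s\geqslant b$ bits, respectively. The leaves have dimension $N_0=2Hb$, so \eqref{eq:tree} holds. The cell $\psi\circ\varphi_w$ has dimension at least $8s$, so its cost $O^*(4^s)$ is within the bound required for Lemma~\ref{lem:tree}. Fixing $u$ costs $O^*(1)$ gates.

Declare a leaf $\psi$ dead if $p\circ\psi$ is a nonzero constant modulo $q$, and live otherwise. The solutions are the zeros of $p$. Every zero lies in a live leaf.

\emph{Counting live leaves.} Call a leaf irregular if some $w$ on its path is exceptional. By Lemma~\ref{lem:degree}(2) and the choice of $s_e$, the fraction of irregular leaves is at most $2DK2^{-2a}\leqslant 2^{-Hb}/4$. On every other leaf, $D$ applications of Lemma~\ref{lem:degree}(3) show that $p$ is constant modulo $q$. If such a leaf is live, then $q$ divides $p(v)$ at all of its points. The leaves have equal size and partition the cube, so the fraction of live leaves is at most
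\begin{equation}\label{eq:live}
    \tfrac14 2^{-Hb}+\Prob_v\big(p(v)=0\big)+\Prob_v\big(p(v)\neq0 \text{ and } q\mid p(v)\big).
\end{equation}
A nonzero value of $p$ has $O^*(1)$ prime divisors, and there are at least $2^a/a$ primes up to $2^a$. The average of the last term of \eqref{eq:live} over these primes is thus $O^*(2^{-a})\leqslant2^{-Hb}/8$. By Markov's inequality, that term is at most $2^{-Hb}/4$ for at least half of the primes. Call these primes good for $p$.

\emph{The solver.} Choose $i$, $j$, and $q\in\{1,\ldots,2^a\}$ at random. Suppose that $g(v)\geqslant0$ for some $v$. By Lemma~\ref{lem:scaling} and the previous paragraph, with probability at least $1/\poly(K)$ the polynomial $p=g_i-j$ has a zero and $q$ is good for $p$. Assume that this happens.

Run two searches for a zero of $p$. The first amplifies a uniformly random guess from $2^{-Hb}/4$. It has $O^*(2^{Hb/2})$ gates, and succeeds with probability at least $1/2$ if $\Prob_v(p(v)=0)\geqslant2^{-Hb}/4$. The second is the circuit of Lemma~\ref{lem:tree}. It succeeds with probability at least $1/2$ in the remaining case, since \eqref{eq:live} is then less than $2^{-Hb}$. By Lemma~\ref{lem:scaling}, every zero of $p$ satisfies $g(v)\geqslant0$.

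Hence we find a point with $g(v)\geqslant 0$ with probability at least $1/\poly(K)$. One more amplification gives a solver with $O^*(2^{(K-b)/2})=O(2^{K/2-b/4})$ gates.
\end{proof}

\section{Dimension-free Grover Adaptive Search}\label{sec:adaptive}

Let $f$ and $\epsilon$ be given, put $L=\lceil\log_2(1/\epsilon)\rceil$, and choose $1\leqslant K\leqslant L$. One \emph{round} of our method is the following.
\begin{description}
    \item[Contract] Draw $\sigma$, $h$, and $R$ as in Section~\ref{sec:contraction}. Compute $F$, and then the polynomial $\bar F$ of Lemma~\ref{lem:round}. This step is classical.
    \item[Search] Maximize $\bar F(Rz)$ over $z=(v,u)$ by binary search on a threshold $t$. To test $t$, put $u$ in uniform superposition, compute the coefficients of
    \[
        g_u(v)=\bar F(R(v,u))-t,
    \]
    and run a solver on $g_u$. Amplify this circuit from $2^{K-\ell-1}$, measure $z$, and check it classically.
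    \item[Lift] Output $x[Rz]$ for the best $z$ found.
\end{description}
The quantum computer sees only $\bar F$, $R$, and $t$, which together have $\poly(L)$ bits.

\begin{theorem}\label{thm:transfer}
There is a bound $W=\poly(L)$ with the following property. Suppose that there is a solver for $K$ variables and $W$-bit coefficients with $G\geqslant 1$ gates and $\poly(L)$ qubits. Then the best output of eleven independent rounds lies in $\cF_{f,\epsilon}$ with probability at least $3/4$. The rounds use $\poly(L)$ qubits and at most
\begin{equation}\label{eq:transfer}
    \poly(L)\cdot 2^{(L-K)/2+K2^{-L/(2K)}}\cdot G
\end{equation}
gates. Apart from running the quantum circuits, they use $O(n+m)$ random draws and arithmetic operations on $O(d+\log_2(n+m))$-bit integers, and $\poly(L,d,\log_2m)$ further bit operations.
\end{theorem}

\begin{proof}
Since $v\mapsto R(v,u)$ is a cell, $g_u$ is a polynomial of degree at most $D$ in $K$ variables. Its coefficients have at most $W=\poly(L)$ bits, and they are computed from $u$ with $\poly(L)$ gates.

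If some $z$ has $\bar F(Rz)\geqslant t$, then the circuit before amplification finds one with probability at least $2^{K-\ell}/2$. So the test succeeds with probability at least $1/2$. It has no false positives, because its output is checked. It uses $\poly(L)\,2^{(\ell-K)/2}G$ gates, which is of the form \eqref{eq:transfer} by \eqref{eq:parameters}.

The values of $\bar F$ have $\poly(L)$ bits, so the binary search has $\poly(L)$ steps. Repeating each test $O(\log_2(2L))$ times, we find a maximizer of $\bar F(Rz)$ with probability at least $7/8$. By Lemma~\ref{lem:round}, it also maximizes $f(x[Rz])$.

Let $A$ consist of the best $2^{n-L}$ configurations of $f$, with ties broken arbitrarily. By Theorem~\ref{thm:contraction}, with probability at least $1/7$ some $x[Rz]$ lies in $A$. In that case a maximizer has value at least $\min_Af$. Fewer than $2^{n-L}\leqslant\epsilon2^n$ configurations have a larger value, so the maximizer lies in $\cF_{f,\epsilon}$. Thus a round succeeds with probability at least $1/8$, and eleven rounds all fail with probability at most $(7/8)^{11}<1/4$.

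Drawing $\sigma$ and $h$, forming $F$, lifting, and evaluating $f$ on the outputs take $O(n+m)+\poly(L)$ operations. The remaining classical cost is that of Lemma~\ref{lem:round} and of the checks.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Fix $D\geqslant1$ and $0<c<1/\kappa_D$; for QUBO this means $0<c<1/5$. Let $f$ be any integer polynomial of degree at most $D$ on $\bits^n$, let $\epsilon\in[2^{-n},1/2]$, and put $L=\lceil\log_2(1/\epsilon)\rceil$. Then an element of $\cF_{f,\epsilon}$ can be found with probability at least $3/4$ using
\[
    O\Big(\tfrac{1}{\sqrt\epsilon}\,2^{-L^c}\Big) \text{ gates on } \poly(L) \text{ qubits},
\]
together with the classical work stated in Theorem~\ref{thm:transfer}. The implied constants depend only on $D$ and $c$.
\end{theorem}

\begin{proof}
For bounded $L$, take the best of a bounded number of random configurations. For large $L$, let $K=\lfloor L/(2\log_2L)\rfloor$. Then $K2^{-L/(2K)}\leqslant K/L\leqslant1$, and $W\leqslant K^C$ for a constant $C=C(D)$. With the solver of Theorem~\ref{thm:solver}, the bound \eqref{eq:transfer} becomes
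\[
    \poly(L)\cdot2^{L/2-\gamma K^{1/\kappa_D}}=O\big(2^{L/2-L^c}\big).
\]
Finally, $2^{L/2}\leqslant\sqrt{2/\epsilon}$.
\end{proof}

\begin{remark}
The last estimate absorbs any further factor $\poly(L)$. Hence the theorem also holds for Clifford$+T$ circuits, by the Solovay--Kitaev theorem, and for nearest-neighbor gates on a line. The circuits are nested loops of pieces of polynomial size, so a classical computer can list their gates in $\poly(L)$ time per gate. This time obeys the same bound as the gate count.
\end{remark}

The adaptive search of \cite{nagy} is not told $\epsilon$, and can be stopped at any time. Our method can be run in the same way. In stage $j=1,2,\ldots$, apply Theorem~\ref{thm:main} with $L=\min(j,n)$, and always keep the best configuration seen.

\begin{corollary}\label{cor:anytime}
For every $\epsilon\in[2^{-n},1/2]$, the expected number of gates that this one algorithm applies before it holds an element of $\cF_{f,\epsilon}$ is $O(\epsilon^{-1/2}2^{-L^c})$, where $L=\lceil\log_2(1/\epsilon)\rceil$. The expected number of stages is at most $L+1$.
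\end{corollary}

\begin{proof}
Let $\Gamma_j=2^{j/2-j^c}$. We have $\Gamma_{j+1}\leqslant\sqrt2\,\Gamma_j$ for all $j$, and $\Gamma_{j+1}\geqslant2^{1/4}\Gamma_j$ for large $j$. Stage $j$ costs $O(\Gamma_j)$ gates, so the first $L$ stages cost $O(\Gamma_L)$. Each stage $j\geqslant L$ independently finds an element of $\cF_{f,\epsilon}$ with probability at least $3/4$. Hence stage $L+i$ is needed with probability at most $4^{-i}$. Both claims follow, since $\sum_{i \geqslant 1}4^{-i}2^{i/2}<1$.
\end{proof}

\begin{remark}
Independence of $n$ does not rely on Section~\ref{sec:pruned}. Taking $K=1$ and the trivial solver in Theorem~\ref{thm:transfer} already gives $\poly(L)/\sqrt\epsilon$ gates. This simple variant runs an ordinary FPGS on the contracted instance.
\end{remark}

\begin{remark}\label{rem:exponent}
Theorem~\ref{thm:transfer} also transfers improvements of the exponent. Suppose that, in degree $D$, there are solvers with $2^{(1/2-\alpha)K}\poly(K,W)$ gates and polynomially many qubits, for some $0<\alpha\leqslant 1/2$. For large $L$, choose $K=\lfloor L/(2\log_2(2/\alpha))\rfloor$. Then $2^{-L/(2K)}\leqslant\alpha/2$, and \eqref{eq:transfer} becomes $\poly(L)\,\epsilon^{-1/2+\alpha'}$ with $\alpha'=\alpha/(4\log_2(2/\alpha))$. So an exponent below $1/2$ for exact optimization gives one for every rank, again independently of $n$.
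\end{remark}

\section{Comparison to marker oracle methods}\label{sec:comparison}

The methods of \cite{gilliam,nagy} run a general-purpose search around a marker oracle, and concentrate on making that oracle cheap. We now show that no oracle design can make such a search independent of $n$.

A \emph{marker circuit} starts from the all-zero state. It consists of one- and two-qubit gates that do not depend on the marked set $\cM\subseteq\bits^n$, and of any number of free calls
\[
    \ket{x}\ket{b}\mapsto\ket{x}\ket{b\oplus1_\cM(x)}.
\]
Here $x$ is always held in the first $n$ qubits, which are measured at the end. Grover's algorithm and FPGS are of this form.

\begin{theorem}\label{thm:lower}
Let $8\leqslant L\leqslant n$ and $\epsilon=2^{-L}$. Suppose that a marker circuit finds an element of $\cM$ with probability at least $1/2$ whenever $\cM$ has density $\epsilon$ and is a superlevel set of a linear function. Then it has at least $\frac{n}{32L\sqrt\epsilon}$ gates.
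\end{theorem}

\begin{proof}
For $J\subseteq[n]$ with $|J|=L$ and $\xi\in\bits^J$, the set $\cM=\{x:x|_J=\xi\}$ is of the required kind. Let $G$ be the number of gates, and let $G_J$ be the number of gates that act on a qubit in $J$. For a uniformly random $J$ we have $\E G_J\leqslant2GL/n$.

Fix $J$. We simulate the circuit with $2G_J+1$ queries to the oracle that marks $\xi$ in $\bits^J$. Keep an extra qubit that holds $1_\cM(x)$. Compute it at the start, uncompute it before each gate that acts on $J$, and recompute it afterwards. Every free call is then a CNOT from the extra qubit, and the distribution of the output is unchanged.

Let $P_J$ be the success probability, averaged over $\xi$. An algorithm with $Q$ queries finds a uniformly random marked item among $2^L$ with probability at most $(2Q+1)^22^{-L}$ \cite{bbbv,zalka}. Therefore $P_J\leqslant\sqrt{P_J}\leqslant(4G_J+3)2^{-L/2}$. Averaging over $J$ gives
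\[
    \tfrac12\leqslant\big(\tfrac{8GL}{n}+3\big)2^{-L/2}.
\]
Since $3\cdot2^{-L/2}\leqslant1/4$, we get $G\geqslant n2^{L/2}/(32L)$.
\end{proof}

Theorem~\ref{thm:main} solves this search problem for every polynomial of degree $D$, because a superlevel set of $f$ of density at least $\epsilon$ contains $\cF_{f,\epsilon}$. It escapes the lower bound by reading the coefficients before the quantum computation begins. Table~\ref{table} summarizes the comparison.

\begin{table}[ht]
    \centering
    \renewcommand{\arraystretch}{1.5}
    \begin{tabular}{|l|c|c|}
        \hline
        Method & Gates & Qubits \\
        \hline
        Nagy et al.\ \cite{nagy} & $\tilde O\big((n+md)/\sqrt\epsilon\big)$ & $O(n+d)$ to $O(n+md)$ \\
        Any marker circuit, oracle free & $\Omega\big(n/(L\sqrt\epsilon)\big)$ & at least $n$ \\
        Theorem~\ref{thm:main} & $O\big(2^{-L^c}/\sqrt\epsilon\big)$ & $\poly(L)$ \\
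        \hline
    \end{tabular}
    \medskip
    \caption{Quantum cost of reaching a superlevel set of density $\epsilon=2^{-L}$ of a QUBO. Here $c<1/5$, and $\tilde O$ hides logarithmic factors.}
    \label{table}
\end{table}

\section{Conclusion}

For binary optimization in any fixed degree, the quantum resources needed to reach a given rank can be bounded in terms of that rank alone. The instance is read classically a constant number of times. After that, $\mathrm{polylog}(1/\epsilon)$ qubits and $o(1/\sqrt\epsilon)$ gates suffice. In particular, the depth bound $O(\log_2(n)/\sqrt\epsilon)$ proposed in \cite{nagy} is surpassed, with proof, by an algorithm that applies one gate at a time.

The factor $2^{-L^c}$ is an asymptotic gain. Its constants are large, and it does not change the exponent $1/2$. By Remark~\ref{rem:exponent}, lowering that exponent for all ranks reduces to lowering it for exact optimization. The contraction itself is simple, and it would be useful to know whether $O(L)$ merged variables can replace our $O(L^2)$ with constant success probability.

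\end{document}
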